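# Exact recovery of susceptibility loci in polynomial time under hidden Markov linkage disequilibrium of any strength

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Iterative screening is meant to separate causal SNPs from SNPs that are merely in linkage disequilibrium (LD) with them. Exhaustive search can do this under an identifiability condition alone, but it examines about $p^s$ models for $s$ causal SNPs among $p$. The usual guarantees for faster methods deteriorate as LD becomes stronger.

**Results:** We give a procedure, based on iterated trend statistics, that needs no eigenvalue or incoherence condition. Assume a logistic model with at most $s$ causal SNPs, a bounded intercept and a bounded sum of absolute effects. The data are $n$ study subjects and $n$ genotypes from the source population, which in a cohort study can be the same people. With high probability the procedure returns exactly the causal set once
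$$n\ge C\,s\log^2(2s)\log(np)/\Delta .$$
Here $\Delta$ is the mean squared error with which the best competing set, no larger than the causal one, reproduces the log odds. If haplotypes follow a hidden Markov model with $K$ states, whose transition and emission probabilities are unknown and unrestricted, the running time is $p^4n^{O(K)}$ with high probability. For fixed $s\ge2$ and $n$ at most polynomial in $p$, the sample size is optimal in the worst case up to a constant. In a two-state example, iterative rules that score one SNP at a time and retain $o(p)$ SNPs need order $\Delta^{-2}$ subjects. A running time that is also polynomial in $K$ is impossible unless NP = RP.

**Conclusion:** For a fixed number of haplotype states and bounded total effect, strong LD is not a computational obstacle to exact fine-mapping.

**Keywords:** Feature screening, Strong screening consistency, Linkage disequilibrium, Hidden Markov model, Best subset selection, GWAS

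## 1 Background

A genome-wide association study (GWAS) relates a binary disease status to a very large number of categorical features. LD makes this difficult in two ways. A non-causal SNP inherits the association of a causal neighbor, and correlated causal SNPs with opposite effects conceal one another.

Dai, Fu and Reese [1] addressed both problems with iterative trend correlation screening (ITC-SIS), building on [2, 3]. Their consistency theorem concerns only the marginal step. It assumes that every causal SNP has a trend correlation bounded away from zero and that every other SNP has none. Both effects of LD are thereby excluded, and it remains to determine whether a fast procedure can find the exact causal set when they are present.

The statistical benchmark is best subset selection. In linear models its success depends on how well a wrong subset can imitate the true signal [4, 5]. Analyses of forward regression, iterative screening and hard thresholding [6–8] depend in addition on restricted eigenvalues of the design. For general designs, such dependence is unavoidable under complexity assumptions [9, 10]. Progress must therefore use the structure of LD. The standard description of that structure is a hidden Markov model (HMM) along the chromosome [11, 12]. It has been used to control false discoveries [13], which is a different goal from recovering every causal locus.

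Two lines of work are closest to ours. Kelner, Koehler, Meka and Rohatgi removed the dependence on conditioning in sparse linear regression with Gaussian features whose conditional independence graph has small treewidth [14]. They also treated covariances with a few outlying eigenvalues or a few global latent factors [15, 16]. The observed SNPs of an HMM need not satisfy any of these assumptions: their graph is generally complete, and there is a new latent variable at every site. In the second line, Das and Kempe [17] and Gómez, Han and Lozano [18] approximated best subset selection by dynamic programming for a given banded matrix, with costs that depend on its condition number. A sample LD matrix is not banded, and sampling noise destroys the low-rank structure of its population counterpart.

In this article we propose pruned trend screening (PTS). It builds models on intervals of the genome and discards a model when a better one has statistically indistinguishable associations with all SNPs outside the interval. The accuracy of PTS holds for every LD pattern, and the hidden Markov structure is used only to bound its running time. To our knowledge, this is the first polynomial-time procedure to attain the $1/\Delta$ sample size of exhaustive search for every HMM with a fixed number of states.

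Several ingredients are borrowed. Trimming the states of a dynamic program goes back to Ibarra and Kim [19]. The outer iteration combines a fixed quadratic bound on the logistic likelihood [20] with approximate sparse projections, as in [21]. The new ingredients are the pruning test and its analysis.

## 2 Methods

### 2.1 Some preliminaries

Let $G=(G_1,\dots,G_p)\in\{0,1,2\}^p$ be the genotype, in genomic order, and let $\mu$ be its population law. Let $Y\in\{0,1\}$ be the disease status. We observe two samples.

- The *study* consists of $n$ independent pairs $(G^{(i)},Y_i)$. Their average law has genotype marginal $\nu$ and log odds $\eta^*(g)=\operatorname{logit}\mathbb P(Y=1\mid G=g)$. This allows fixed numbers of cases and controls.
- The *panel* consists of $n$ independent genotypes from $\mu$.

The two samples need not be independent of each other. In a cohort study, the study genotypes serve as the panel. A study with $n$ cases, $n$ controls and known prevalence also supplies both samples, since a panel is obtained by drawing cases and controls according to the prevalence.

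For functions of the genotype, write $\langle f,f'\rangle=\mathbb E_\mu ff'$. Let $\langle f,f'\rangle_n$ be the corresponding panel average, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the associated seminorms. We identify $v=(\alpha,\beta)$ with the function $\alpha+\beta\cdot g$, and $\beta$ with $\beta\cdot g$. The number of nonzero coordinates of $\beta$ is denoted by $|v|_0$.

Fix $B\ge1$ and put
$$\mathcal V_k=\{(\alpha,\beta):\ |\alpha|\le B,\ \|\beta\|_1\le B,\ |\beta|_0\le k\}.$$
These functions are bounded by $3B$. Let $\mathcal G_k$ be the subset of $\mathcal V_k$ whose coordinates are multiples of $1/n$.

With $\sigma(x)=1/(1+e^{-x})$, define the score
$$\widehat U_v(f)=\frac1n\sum_{i=1}^n\big\{Y_i-\sigma(v(G^{(i)}))\big\}f(G^{(i)}).$$
When $v$ is the intercept-only fit, $\widehat U_v(G_j)$ is the signed numerator of the trend correlation in [1]. In general it is the trend statistic between SNP $j$ and the current residual.

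The complexity of LD is measured by the *cut rank*
$$r=\max_{1\le c<p}\ \operatorname{rank}\big(\langle G_i,G_j\rangle\big)_{i\le c<j}.$$
It limits the number of directions in which LD crosses a point of the genome. It does not limit the strength or the range of LD.

### 2.2 A new search and pruning procedure

The search takes a size bound $m$ and a criterion of the form
$$F(w)=\|w\|_n^2+\text{an affine function of }w.$$
For a constant $c_0\ge2$, put
$$L=\log(np),\qquad \theta_k=c_0\sqrt{kL/n},\qquad \omega=\theta_m,\qquad h=\lceil\log_2m\rceil+1.$$

For each grid value of $\alpha$, let $q(\beta)=F(\alpha,\beta)-F(\alpha,0)$. For $k=1,\dots,m$ in turn, and for every interval $I\subseteq\{1,\dots,p\}$, we build a list $\mathcal L(I,k)$. Its members are grid vectors supported in $I$, with exactly $k$ nonzero coordinates and $\ell_1$ norm at most $B$.

*Candidates.* For $k=1$, all such vectors are candidates. For $k\ge2$, split $I$ in every possible way into a left interval $I_1$ and a right interval $I_2$. The candidates are the sums $u_1+u_2$ of $\ell_1$ norm at most $B$, where $u_1\in\mathcal L(I_1,\lceil k/2\rceil)$ and $u_2\in\mathcal L(I_2,\lfloor k/2\rfloor)$.

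*Pruning.* Examine the candidates in increasing order of $q$. Discard $u$ if some already retained $u'$ has $\|u'\|_1=\|u\|_1$ and
$$\max_{j\notin I}\big|\langle u-u',G_j\rangle_n\big|\le\theta_k\|u-u'\|_n+\theta_k^2. \tag{1}$$
Otherwise retain $u$. An empty maximum is zero.

The output $\mathcal L(F)$ consists, for every grid value of $\alpha$, of $(\alpha,0)$ and all $(\alpha,\beta)$ with $\beta\in\mathcal L(\{1,\dots,p\},k)$ and $k\le m$. Adding a constant to $F$ does not change the output.

Condition (1) is an uncentered trend test between the difference of two risk scores and each outside SNP. Its tolerance shrinks with that difference. The tolerance is large enough to absorb sampling noise, which keeps the lists short. It is also small enough for the curvature of $F$ to control the cost of a replacement.

### 2.3 Iterative process

Let $s$ be an upper bound on the desired number of SNPs, and let $\kappa$ be the constant in (C2) below. For constants $J$ and $c_1$, set $m=(J+1)s$. Start from $v=0$ and perform Steps 1 and 2 in sequence $\lceil\log_2n\rceil$ times.

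- **Step 1.** Repeat $J$ times: run the search with
$$F_v(w)=\|w-v\|_n^2-\frac2\kappa\widehat U_v(w-v),$$
and replace $v$ by a minimizer of $F_v$ among the listed $w$ with $|w|_0\le|v|_0+s$.
- **Step 2.** Run the search with $F(w)=\|w-v\|_n^2$. Replace $v$ by a minimizer of $F$ among the listed $w$ with $|w|_0\le s$.

Call the result $\hat v$, and finish as follows.

- **Step 3.** Run the search with $F(w)=\|w-\hat v\|_n^2$. Among the listed $w$ with $\|w-\hat v\|_n\le c_1h\omega$, take one with the fewest SNPs. Its set of SNPs is $\widehat S$. If none qualifies, use the SNPs of $\hat v$.

PTS does not fit an HMM, and it does not need to know $r$.

### 2.4 Theoretical properties

Let $n,p\ge2$ and $1\le s\le n$. We use the following conditions.

**(C1)** *Bounded log odds.* $|\eta^*|\le3B$.

**(C2)** *Comparable genotype laws.* $\kappa^{-1}\mu\le\nu\le\kappa\mu$ for some $\kappa\ge1$.

**(C3)** *Sparse logistic model.* $\eta^*=(\alpha^*,\beta^*)\in\mathcal V_s$. The causal set is $S=\{j:\beta_j^*\ne0\}$.

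Condition (C3) implies (C1). Condition (C2) holds with $\kappa=1$ in a cohort study. Under case-control sampling it follows from (C1), with $\kappa=e^{6B}$, at any prevalence. Indeed, the population and study log odds differ by a constant [22]. The population risk and its complement therefore each vary by a factor of at most $e^{6B}$, which bounds the densities of cases and controls with respect to $\mu$.

Below, $C$ denotes constants that depend only on $B$ and $\kappa$. The tuning constants $c_0,J,c_1$ are chosen in the proofs and also depend only on $B$ and $\kappa$.

**Theorem 1 (Risk and running time).** *Assume (C1) and (C2). With probability at least $1-1/(np)$, the estimate $\hat v$ uses at most $s$ SNPs and satisfies*
$$\|\hat v-\eta^*\|^2\le C\left\{\min_{v\in\mathcal V_s}\|v-\eta^*\|^2+\frac{s\log^2(2s)\log(np)}{n}\right\}.$$
*On the same event, PTS performs at most $p^4(Cn)^{6r+7}$ arithmetic operations.*

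Theorem 1 does not assume that a logistic model is correct. Up to logarithmic factors, its second term is the familiar minimax order for sparse logistic regression with a well-conditioned design [23].

Under (C3), define the identifiability margin
$$\Delta=\min_{T\ne S,\ |T|\le|S|}\ \ \min_{\alpha,\beta_T}\ \mathbb E_\mu\big(\eta^*-\alpha-\beta_T\cdot G_T\big)^2,$$
with $\Delta=\infty$ if $S$ is empty. Similar margins appear in [4, 5]. The condition $\Delta>0$ says only that no other set of at most $|S|$ SNPs describes the same disease model. It permits a singular LD matrix and causal SNPs with zero marginal trend correlation.

**Theorem 2 (Strong screening consistency).** *Assume (C2) and (C3). There is a constant $C$ such that, if*
$$n\ge C\,\frac{s\log^2(2s)\log(np)}{\Delta},$$
*then $\widehat S=S$ with probability at least $1-1/(np)$.*

**Corollary 1 (Hidden Markov LD).** *Suppose that under $\mu$ the genotype is the sum of two independent haplotypes from an HMM with $K$ states and arbitrary site-specific transition and emission probabilities. Then $r\le K$. Under the assumptions of Theorem 2, with probability at least $1-1/(np)$, PTS returns $S$ within $p^4(Cn)^{6K+7}$ operations.*

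The proofs are given in the Supplementary information.

## 3 Results

We assess the sharpness of these guarantees analytically on two designs. Both are cohort studies. No simulations or data analyses are reported.

### 3.1 Design 1: pairs of SNPs in strong LD

Let $p\ge4$ be even and $0<\varepsilon\le1/2$. A haplotype consists of $p/2$ independent pairs of sites. The first allele of a pair is a fair coin, and the second differs from it with probability $\varepsilon$, independently of the first. This is a Markov chain with two states. Under model $P_i$, the log odds are $G_{2i-1}-G_{2i}$. Thus (C3) holds with $s=B=2$.

An *iterative marginal rule* of size $d<p$ proceeds in rounds. In each round it scores every unselected SNP by a common function of that SNP's column, the response and the columns already selected. It then admits a prespecified number of the highest scorers, for a total of $d$. Ties are broken by an independent random ordering. ITC-SIS with prespecified step sizes is such a rule, as is forward selection by least squares or by likelihood.

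**Proposition 1.** *In Design 1, $\Delta=2\varepsilon(1-\varepsilon)$, and the following hold.*

*(a) For any procedure there is an $i$ such that, under $P_i$, it returns the causal pair with probability at most $(n\varepsilon/4+\log2)/\log(p/2)$.*

*(b) Under every $P_i$, an iterative marginal rule of size $d$ selects at least one causal SNP with probability at most $4d/p+\varepsilon\sqrt{2n}$.*

By (a), order $\log p/\Delta$ subjects are necessary. This matches Theorem 2 for fixed $s\ge2$ when $n$ is at most polynomial in $p$. By (b), if $d=o(p)$, iterative marginal rules need order $\Delta^{-2}$ subjects even to retain one causal SNP.

### 3.2 Design 2: many haplotype states

The second design encodes an exact cover problem, following Natarajan [24].

**Proposition 2.** *Suppose that a randomized algorithm returns $S$ with probability at least $2/3$ for every hidden Markov cohort satisfying (C3) with $B=1$ and $\Delta\ge\Delta_0$. Suppose that, given $K$, $s$ and $\Delta_0$, its time and sample size are polynomial in $p$, $K$, $s$ and $1/\Delta_0$. Then NP = RP.*

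## 4 Discussion

The proofs use only the fact that the features lie in $[0,2]$. Theorems 1 and 2 therefore also cover other category scores and indicator codings, with the cut rank computed for those features. LD confined to a window of $w$ SNPs has cut rank at most $w+1$. A mixture of several populations has cut rank at most the sum of their cut ranks.

There are three limitations. First, the running time is polynomial for fixed $K$ but large, so PTS is not proposed as a practical genome-wide tool in its present form. Second, the constants grow exponentially with $B$, so the results concern a bounded total effect. Third, when $s$ grows, Theorem 2 and Proposition 1(a) differ by a factor of order $s\log^2(2s)$, and we do not close this gap.

Proposition 2 concerns exact recovery. It leaves open whether a predictor with more than $s$ SNPs can achieve a comparable risk in time polynomial in $K$.

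## 5 Conclusion

Consider a sparse logistic disease model with bounded total effect and a hidden Markov haplotype law with a fixed number of states. If the causal set is identifiable, it can be recovered exactly in polynomial time. The strength of LD enters the required sample size only through the identifiability margin, and the haplotype model need not be known.

## Supplementary information

### Proof of Theorems 1 and 2

Until $J$ is chosen in Step 5, no constant depends on $J$ or $m$.

**Step 1. Concentration.**

Let $\mathcal D_k$ be the set of $(\alpha,\beta)$ with coordinates in $(2n)^{-1}\mathbb Z$ such that $|\alpha|\le2B$, $\|\beta\|_1\le2B$ and $|\beta|_0\le k$. These functions are bounded by $6B$. For $k\ge1$,
$$|\mathcal D_k|\le(8Bn+1)\{p(8Bn+1)\}^k\le e^{CkL}.$$
Put $t_k=\sqrt{kL/n}$ and $U_v(f)=\mathbb E\widehat U_v(f)$.

**Lemma 1.** *With probability at least $1-1/(np)$, the following hold for all $k\ge1$, all $f,v\in\mathcal D_k$ and all $j$:*
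$$\|f\|^2\le2\|f\|_n^2+Ct_k^2,\qquad \|f\|_n^2\le2\|f\|^2+Ct_k^2, \tag{2}$$
$$|\langle f,G_j\rangle_n-\langle f,G_j\rangle|\le C(t_k\|f\|_n+t_k^2), \tag{3}$$
$$|\widehat U_v(f)-U_v(f)|\le C(t_k\|f\|+t_k^2). \tag{4}$$

*Proof.* Consider an average of $n$ independent variables that are bounded by $b$ and have average second moment at most $V$. By Bernstein's inequality, it deviates from its mean by at most $\sqrt{2Vx/n}+2bx/n$, with probability at least $1-2e^{-x}$.

Apply this to $f^2$ and $fG_j$ in the panel, and to $\{Y-\sigma(v)\}f$ in the study. In each case $b\le C$. The values of $V$ can be taken to be $36B^2\|f\|^2$, $4\|f\|^2$ and $\kappa\|f\|^2$, respectively.

Take $x$ to be a large constant multiple of $kL$. A union bound over $k,f,v,j$ shows that, with the stated probability, all deviations are at most $C(t_k\|f\|+t_k^2)$. This is (4). Since $Ct_k\|f\|\le\|f\|^2/2+C^2t_k^2/2$, it also gives (2). Then (2) allows $\|f\|$ to be replaced by $\|f\|_n$ in the remaining bound, which gives (3). ∎

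We work on this event from now on. By (3), we can fix $c_0\ge2$ so that
$$|\langle f,G_j\rangle_n-\langle f,G_j\rangle|\le\theta_k\|f\|_n+\theta_k^2/2\qquad(f\in\mathcal D_{2k}). \tag{5}$$
Note that $\theta_k^2/2\ge1/n$ and $m/n\le\omega^2$.

**Step 2. The lists are short.**

**Lemma 2.** *For every criterion $F$, each list has at most $\Lambda=(Bn+1)(8Bn+1)^{2r}$ members.*

*Proof.* For $u$ supported in $I$, put $\phi(u)=(\langle u,G_j\rangle)_{j\notin I}$. The indices to the left of $I$ and those to the right each contribute a matrix of rank at most $r$. Hence all $\phi(u)$ lie in a subspace of dimension at most $2r$. Also $\|\phi(u)\|_\infty\le4B$ when $\|u\|_1\le B$.

Two retained vectors $u,u'$ with the same $\ell_1$ norm violate (1), and $u-u'\in\mathcal D_{2k}$. By (5),
$$\|\phi(u)-\phi(u')\|_\infty>\theta_k^2/2\ge1/n.$$
Within the subspace, the $\ell_\infty$ balls of radius $1/(2n)$ around these points are disjoint and lie in a ball of radius $4B+1/(2n)$. Comparing volumes bounds their number by $(8Bn+1)^{2r}$. The $\ell_1$ norm takes at most $Bn+1$ values. ∎

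**Step 3. Pruning loses little.**

The next lemma is deterministic and does not involve $r$.

**Lemma 3.** *Suppose that $F\ge0$ at the midpoint of any two, possibly equal, elements of $\mathcal G_m$. For every $w\in\mathcal G_m$ there is $w'\in\mathcal L(F)$ with $|w'|_0=|w|_0$ and*
$$\sqrt{F(w')}\le\sqrt{F(w)}+7Bh\omega.$$

*Proof.* Write $w=(\alpha,\beta)$. The case $\beta=0$ is immediate.

Otherwise, form a binary tree of intervals with root $\{1,\dots,p\}$. An interval $I$ containing $k_I\ge2$ nonzero coordinates of $\beta$ is split into a left part containing $\lceil k_I/2\rceil$ of them and a right part containing $\lfloor k_I/2\rfloor$. The tree has at most $h$ levels. Intervals on the same level are disjoint.

We modify $\beta$ one level at a time, starting from the deepest. Every modification preserves the $\ell_1$ norm and the number of nonzero coordinates within the interval modified.

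When a level is reached, the restriction $u_I$ of the current vector to each interval $I$ on that level is a candidate for $\mathcal L(I,k_I)$. For a leaf, this holds because $u_I$ has one nonzero coordinate. For any other interval, it holds because the restrictions to its two children have just been replaced by list members.

If $u_I$ was retained, put $u_I'=u_I$. Otherwise let $u_I'$ be a retained vector that caused its removal. In both cases $q(u_I')\le q(u_I)$, and $d_I=u_I'-u_I$ satisfies the bound in (1).

Make these replacements simultaneously on the level. Let $b$ and $b'$ be the whole vectors before and after, and let $d=b'-b=\sum_Id_I$. Define
$$A=\sum_I\big(\theta_{k_I}\|d_I\|_n+\theta_{k_I}^2\big),\qquad D^2=\sum_I\|d_I\|_n^2.$$
Since $\sum_I\theta_{k_I}^2\le\omega^2$, the Cauchy–Schwarz inequality gives $A\le\omega D+\omega^2$.

We first show that the replacements are nearly orthogonal. The vector $d-d_I$ is supported outside $I$ and has $\ell_1$ norm at most $2B$. By (1),
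$$D^2=\|d\|_n^2-\sum_I\langle d_I,d-d_I\rangle_n\le\|d\|_n^2+2BA\le\|d\|_n^2+2B\omega D+2B\omega^2.$$
It follows that $D\le\|d\|_n+4B\omega$, and so
$$A\le\omega\|d\|_n+5B\omega^2. \tag{6}$$

Next, $q$ equals $\|\cdot\|_n^2$ plus a linear function. Therefore
$$q(b')-q(b)=\sum_I\{q(u_I')-q(u_I)\}+\sum_I\big\langle d_I,(b-u_I)+(b'-u_I')\big\rangle_n.$$
The first sum is nonpositive. In the second, each right-hand argument is supported outside $I$ and has $\ell_1$ norm at most $2B$. By (1) and (6),
$$q(b')-q(b)\le2BA\le2B\omega\|d\|_n+10B^2\omega^2. \tag{7}$$

Put $x=\sqrt{F(\alpha,b)}$ and $y=\sqrt{F(\alpha,b')}$. The hypothesis on midpoints gives
$$0\le F\big(\alpha,\tfrac{b+b'}2\big)=\frac{x^2+y^2}2-\frac{\|d\|_n^2}4.$$
Hence $\|d\|_n\le\sqrt2(x+y)$, and (7) yields
$$y^2-x^2\le3B\omega(x+y)+10B^2\omega^2.$$
If $x+y\ge\sqrt{10}B\omega$, dividing by $x+y$ gives $y\le x+7B\omega$. Otherwise the same inequality is immediate.

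After at most $h$ levels, the current vector belongs to a root list. Summing the increments proves the lemma. ∎

**Step 4. One score update is a contraction.**

Let $R(f)=\mathbb E\{\log(1+e^{f})-Yf\}$ under the average study law. Put $\mathcal E(f)=R(f)-R(\eta^*)$ and $a=\sigma'(3B)$. For $f,f'$ bounded by $3B$, Taylor's theorem and (C2) give
$$\frac a{2\kappa}\|f'-f\|^2\le R(f')-R(f)+U_f(f'-f)\le\frac\kappa8\|f'-f\|^2. \tag{8}$$
Since $U_{\eta^*}=0$, it follows that
$$\frac a{2\kappa}\|f-\eta^*\|^2\le\mathcal E(f)\le\frac\kappa8\|f-\eta^*\|^2. \tag{9}$$
Let $v^\circ$ minimize $\|v-\eta^*\|$ over $\mathcal V_s$, and put $e=\sqrt{\mathcal E(v^\circ)}$.

Rounding every coordinate toward zero maps $\mathcal V_k$ into $\mathcal G_k$. For $k\le m$, the rounding error $\rho$, viewed as a function, is bounded by both $3m/n$ and $3B$. Thus
$$\sup|\rho|\le3\omega^2,\qquad\|\rho\|^2\le9B\omega^2. \tag{10}$$

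**Lemma 4.** *There is $\tau\in(0,1)$, depending only on $B$ and $\kappa$, such that each update $v\mapsto v^+$ in Step 1 of PTS satisfies*
$$\sqrt{\mathcal E(v^+)}\le(1-\tau/4)\sqrt{\mathcal E(v)}+C(e+h\omega).$$

*Proof.* Before each such update, $v\in\mathcal G_{m-s}$. Let $w$ be a midpoint of two elements of $\mathcal G_m$. Then $\delta=w-v\in\mathcal D_{3m}$. Using (8), (4) and (2) in turn,
$$\begin{aligned}
\mathcal E(w)&\le\mathcal E(v)-U_v(\delta)+\tfrac\kappa8\|\delta\|^2\\
&\le\mathcal E(v)-\widehat U_v(\delta)+\tfrac\kappa4\|\delta\|^2+C\omega^2\\
&\le\mathcal E(v)+\tfrac\kappa2F_v(w)+C_1\omega^2.
\end{aligned}$$
Call the last expression $\Phi(w)$. It is nonnegative at all such midpoints, and $(2/\kappa)\Phi$ differs from $F_v$ by a constant. Lemma 3 therefore applies to $(2/\kappa)\Phi$. For every $w\in\mathcal G_{|v|_0+s}$ it gives
$$\sqrt{\mathcal E(v^+)}\le\sqrt{\Phi(v^+)}\le\sqrt{\Phi(w)}+Ch\omega. \tag{11}$$

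Take $w$ to be the rounding of $v+\tau(v^\circ-v)$, which belongs to $\mathcal G_{|v|_0+s}$. Then $\delta=\tau(v^\circ-v)+\rho$, where $\rho$ satisfies (10). By (8) and (9),
$$-U_v(v^\circ-v)\le e^2-\mathcal E(v),\qquad\|v^\circ-v\|^2\le C\{\mathcal E(v)+e^2\}.$$
Combining these bounds with (2), (4) and (10), we obtain
$$\begin{aligned}
\tfrac\kappa2F_v(w)&\le-U_v(\delta)+C\|\delta\|^2+C\omega^2\\
&\le\tau\{e^2-\mathcal E(v)\}+C_2\tau^2\{\mathcal E(v)+e^2\}+C\omega^2,
\end{aligned}$$
where $C_2\ge1$ does not depend on $\tau$. Choose $\tau=1/(2C_2)$. Then
$$\Phi(w)\le(1-\tau/2)\mathcal E(v)+e^2+C\omega^2.$$
Substitute this in (11) and use $\sqrt{1-\tau/2}\le1-\tau/4$. ∎

**Step 5. Completion of the proof of Theorem 1.**

Consider an update $v\mapsto v^+$ in Step 2 of PTS. Let $w^\circ\in\mathcal G_s$ be the rounding of $v^\circ$. The criterion is nonnegative, so Lemma 3 gives
$$\|v^+-v\|_n\le\|w^\circ-v\|_n+7Bh\omega.$$
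Two applications of (2) give $\|v^+-v\|\le2\|w^\circ-v\|+Ch\omega$. Hence
$$\|v^+-\eta^*\|\le3\|v-\eta^*\|+2\|w^\circ-\eta^*\|+Ch\omega.$$
By (9) and (10),
$$\sqrt{\mathcal E(v^+)}\le C_3\sqrt{\mathcal E(v)}+C(e+h\omega),\qquad C_3=\frac{3\kappa}{2\sqrt a}.$$

Choose $J$ so that $C_3(1-\tau/4)^J\le1/2$. By Lemma 4, one pass through Steps 1 and 2 of PTS then replaces $\sqrt{\mathcal E}$ by at most $\frac12\sqrt{\mathcal E}+C(e+h\omega)$. Initially $\mathcal E(0)\le C$. After $\lceil\log_2n\rceil$ passes,
$$\sqrt{\mathcal E(\hat v)}\le C/n+C(e+h\omega)\le C(e+h\omega). \tag{12}$$
Since $m=(J+1)s$, we have $h^2\omega^2\le Cs\log^2(2s)L/n$. The risk bound now follows from (9).

For the running time, first compute all $\langle G_i,G_j\rangle_n$ in $O(np^2)$ operations. PTS makes at most $Cn$ searches, and each uses at most $2Bn+1$ intercepts. For each intercept there are at most $p^2m$ lists. By Lemma 2, each list has $O(p\Lambda^2)$ candidates. Each candidate is compared with at most $\Lambda$ retained vectors, at a cost of $O(pm)$ per comparison. These costs dominate sorting and the computation of the scores. As $m\le Cn$, the total is at most
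$$Cn^2m^2p^4\Lambda^3\le p^4(Cn)^{6r+7}.\qquad∎$$

**Step 6. Completion of the proof of Theorem 2.**

Under (C3) we have $e=0$, so (9) and (12) give $\|\hat v-\eta^*\|\le Ch\omega$. Let $w^\circ$ be the rounding of $(\alpha^*,\beta^*)$. Then $|w^\circ|_0\le|S|$, and (2) and (10) give $\|w^\circ-\hat v\|_n\le Ch\omega$.

By Lemma 3, if $c_1$ is large enough, some listed vector with at most $|S|$ SNPs qualifies in Step 3 of PTS. The chosen vector $w$ therefore has at most $|S|$ SNPs. By (2), it also satisfies
$$\|w-\eta^*\|^2\le Ch^2\omega^2.$$
Under the sample size condition of Theorem 2, the right side is less than $\Delta$. By the definition of $\Delta$, the set of SNPs of $w$ must be $S$. ∎

### Proof of Corollary 1

Let $H$ be one haplotype and $Z_c$ its hidden state at site $c$. Given $Z_c$, the alleles at sites $i\le c$ are independent of those at sites $j>c$. For such $i$ and $j$,
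$$\begin{aligned}
\mathbb E\,G_iG_j&=2\,\mathbb EH_iH_j+2\,\mathbb EH_i\,\mathbb EH_j\\
&=2\sum_{z}\mathbb P(Z_c=z)\,\mathbb E(H_i\mid Z_c=z)\,\{\mathbb E(H_j\mid Z_c=z)+\mathbb EH_j\}.
\end{aligned}$$
This is a sum of at most $K$ matrices of rank at most one, so $r\le K$. Theorems 1 and 2 were proved on the same event, which gives the remaining claim. ∎

### Proof of Proposition 1

By symmetry, consider $P_1$ and write $\eta=G_1-G_2$. Direct calculation gives
$$\mathbb E\eta=0,\qquad\mathbb E\eta^2=2\varepsilon,\qquad\operatorname{Var}G_j=\tfrac12,\qquad|\operatorname{Cov}(\eta,G_j)|=\varepsilon\qquad(j=1,2).$$
A competing set contains at most one causal SNP, and all other pairs are independent of the causal pair. Thus $\Delta=2\varepsilon-2\varepsilon^2$.

Let $P_0$ be the model in which $Y$ is a fair coin independent of $G$.

(a) The Kullback–Leibler divergence of $P_i$ from $P_0$ is at most $\mathbb E\eta^2/8=\varepsilon/4$ per subject. Fano's inequality for the $p/2$ models gives the claim.

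(b) Let $E$ be the event that the rule selects SNP 1 or SNP 2. Let $E_1$ be the event that it selects SNP 1 when column 2 is deleted, and define $E_2$ symmetrically. Use the same tie-breaking order in all runs.

A run with a deleted column agrees with the full run until the full run selects that column. Hence $E_1\cup E_2\subseteq E$. Conversely, in the first round in which the full run admits a causal SNP, deleting the other causal SNP cannot worsen its rank. Hence $E=E_1\cup E_2$.

Under $P_0$ the pairs are exchangeable, and at most $d$ of them contain a selected SNP. Therefore $P_0(E_j)\le P_0(E)\le2d/p$.

Under $P_1$,
$$\big|\mathbb P(Y=1\mid G_1)-\tfrac12\big|\le\tfrac14\mathbb E(|\eta|\mid G_1)\le\varepsilon/2.$$
With column 2 deleted, the divergence of $P_1$ from $P_0$ is thus at most $\varepsilon^2$ per subject. Pinsker's inequality gives
$$P_1(E_1)\le2d/p+\varepsilon\sqrt{n/2}.$$
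The same bound holds for $E_2$, and adding the two proves the claim. ∎

### Proof of Proposition 2

An instance of exact cover by 3-sets consists of $3q$ elements and $p$ triples of elements. It asks for $q$ triples that cover all the elements. We use the following known fact. If instances with exactly one cover can be distinguished from instances with none in randomized polynomial time, then NP = RP. This follows from the Valiant–Vazirani theorem [25] and the parsimonious reduction from satisfiability to exact cover by 3-sets [26].

Given an instance, introduce one haplotype type for each element and an extra type $0$. Choose a type uniformly from these $K=3q+1$ possibilities. Set $H_j=1$ exactly when the type belongs to triple $j$. This is an HMM whose hidden state never changes.

Give each subject log odds equal to $1/q$ times the number of their two haplotypes that are not of type $0$. These data can be simulated to any required precision in polynomial time, without knowing a cover.

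Suppose that $S$ is the unique cover. The log odds then equal $q^{-1}\sum_{j\in S}G_j$, so (C3) holds with $s=q$ and $B=1$.

Any set $T\ne S$ with $|T|\le q$ leaves some element $x$ uncovered. The ordered type pairs $(0,0)$ and $(0,x)$ each have probability $K^{-2}$. Both have $G_T=0$, and their log odds differ by $1/q$. Therefore
$$\Delta\ge\Delta_0:=\frac1{2q^2K^2}.$$

Run the assumed algorithm for its polynomial time bound, and accept exactly when its output is a cover. This never accepts an instance with no cover. It accepts an instance with a unique cover with probability greater than $1/2$. Hence NP = RP. ∎

## Abbreviations

GWAS: Genome-wide association study; HMM: Hidden Markov model; ITC-SIS: Iterative trend correlation based sure independence screening; LD: Linkage disequilibrium; PTS: Pruned trend screening; SNP: Single nucleotide polymorphism
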